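\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\bmk}{\overline{m}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Bal}{\mathrm{Balance}}

\title{A Short Proof of Online Multivalidity:\\ Means, Moments, and Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{GJNPR} that means, moments, and prediction intervals can be predicted online, against an adversary, so as to be valid on every group in an intersecting collection $\cG$, with error of order $\sqrt{\log|\cG|/T}$. We recover all three guarantees, in expectation and with high probability, with efficient algorithms and with constants at least as good as the original ones.

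The shortest earlier proofs we know combine a regret bound, the solution of a one-round game, and martingale concentration. Here one elementary inequality replaces both the regret bound and the concentration argument, and each game is solved by finding sign changes in lists of numbers. We need no minimax theorem, linear program, or learning rate. For the $k$th moment, the Ellipsoid algorithm is replaced by an explicit rule that randomizes over at most four predictions, whatever the value of $k$.
\end{abstract}

\section{Introduction}

Imagine a dispatcher who must tell each caller how long an ambulance will take to arrive. She might quote an expected wait, add a variance, or give a range that should be right 95\% of the time. Traffic and staffing change without warning, so she cannot assume that calls come from a fixed distribution. Being right on average is also not enough. Her quotes should be right for rural callers, for night-time callers, and for many other overlapping groups, and they should remain right when we condition on what she quoted.

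\citet{GJNPR} called such predictions \emph{multivalid} and showed that all three kinds can be made against an adversary. Their proof has been streamlined and generalized several times \citep{LNPR,HJZ,FP,NR26,LBPK}. These later proofs still have two sources of length.

\paragraph{Two Separate Estimates:} A regret bound, typically for exponential weights with a tuned learning rate, controls the errors on average over the learner's coins. A martingale concentration argument is then needed to get the high probability bound for the predictions actually made.

\paragraph{A Game at Every Round:} The learner must find a distribution over predictions that is safe against every label. For one-dimensional predictions there is a known formula. For (mean, moment) pairs, the arguments we know use the minimax theorem for existence and an optimization procedure for computation \citep{GJNPR,LBPK}.

\medskip
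In this paper we merge the two estimates into one, and show that the one-dimensional formula suffices for all three tasks.

\subsection{Our Results and Techniques}

We prove the following statement. It collects the guarantees of Theorems 3.2--3.4, 4.1--4.3, and 5.1--5.3 of \citet{GJNPR}. The definitions are recalled in Section~\ref{sec:prelims}.

\begin{theorem}\label{thm:main}
Fix a finite nonempty collection of groups $\cG$, positive integers $T,n,n'$, an even $k\ge 2$, a real $r\ge1$, and $\delta\in(0,1)$. There are online algorithms whose predictions are, respectively:
\begin{enumerate}
\item[(a)] $(\alpha,n)$-mean multicalibrated against any adversary. Here set $N=|\cG|n$ and $\epsilon=\frac1{rn}$.
\item[(b)] $(\alpha,\beta,n,n')$-mean-conditioned moment multicalibrated against any adversary, with $\beta=(k+1)\alpha+\frac{k}{2n}$. Here set $N=2|\cG|nn'$ and $\epsilon=\frac1{rn}+\frac1{rn'}$.
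\item[(c)] $(\alpha,n)$-multivalid at coverage $1-\delta$ against any $(\rho,rn)$-smooth adversary. Here set $N=|\cG|n^2$ and $\epsilon=\rho$.
\end{enumerate}
In each case the random variable $\alpha$ satisfies, for every $\lambda\in(0,1)$,
\[
\E[\alpha]\le\epsilon+2\sqrt{\frac{2\ln(2N)}{T}},
\qquad
\Pr\left[\alpha\le\epsilon+4\sqrt{\frac{2\ln(2N/\lambda)}{T}}\,\right]\ge1-\lambda .
\]
The algorithms do not depend on $\lambda$. Their running time is linear in $|\cG|$ and polynomial in the other parameters.
\end{theorem}

Throughout, we write
\[
R(a)=2\sqrt{\ln(2a)/T},
\]
so that the two bounds above are $\epsilon+\sqrt2\,R(N)$ and $\epsilon+2\sqrt2\,R(N/\lambda)$. Parts (a), (b), and (c) follow from the slightly sharper Theorems~\ref{thm:mean}, \ref{thm:moment}, and~\ref{thm:interval}.

\paragraph{The General Strategy}
The proof rests on two lemmas.
\begin{enumerate}
\item Give a cumulative error of size $a$ the potential $\exp\big(a^2/(2(T+t))\big)$ at time $t$. If a certain weighted sum of the new errors has nonpositive expectation in each round, then the expected total potential at most doubles over the whole interaction (Lemma~\ref{lem:potential}).
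\item The learner can make that expectation nonpositive by randomizing between two adjacent buckets whose weights have opposite signs (Lemma~\ref{lem:balance}).
\end{enumerate}
We measure each error at the common boundary of the two buckets, rather than at the prediction itself. As a result, neither lemma has a discretization or smoothness term.

\paragraph{Convergence Rates}
Our potential is exponential in the \emph{square} of the error. A bound on its expectation is therefore already a Gaussian tail bound: Jensen's inequality gives the first estimate of Theorem~\ref{thm:main}, and Markov's inequality gives the second for all $\lambda$ at once. With the usual soft-max potential, Markov's inequality gives this tail only if the learning rate is tuned to $\lambda$. The proof of Lemma~\ref{lem:potential} is about as long as the usual proof of Azuma's inequality alone, and there is no regret bound to prove or cite. This shortens the argument even for means.

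\paragraph{Computation of the Learner's Strategy}
For moments we apply the sign change rule to each row of a table, and then once more across the rows. This two-level rule replaces both the existence argument and the equilibrium computation. In \citet{GJNPR} these involve a change of variables, Sion's theorem, a reduction of the strategy space, a linear program with $2^k+1$ constraints, a separation oracle, and the Ellipsoid algorithm.

\paragraph{Advantages of the Minimax Approach}
Minimax arguments apply to many problems that have no one-dimensional structure, and black-box reductions can use any online learner. We do not aim for that generality. We also stress that we obtain the guarantees of \citet{GJNPR} with different algorithms, since our weights differ from theirs. We do not revisit their conversion to the batch setting.

\subsection{Additional Related Work}

Calibration against an adversary is due to \citet{FV}, multicalibration to \citet{HKRR}, and moment multicalibration to \citet{JLPRV}. The closest simplifications of Theorem~\ref{thm:main}(a) are those of \citet{LNPR} and \citet{HJZ}, and a compact recent version of the exponential weights argument appears in \citet{NR26}. The reduction of \citet{FP} takes only a few lines. It uses a no-regret learner and a solver for expected variational inequalities as black boxes, and it bounds the error averaged over the learner's coins. \citet{NR23} and \citet{LBPK} study properties that, like the variance, become identifiable once earlier properties are fixed. The online forecaster of \citet{LBPK} uses exponential weights and Sion's theorem.

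Most of our ingredients are borrowed. The sign change rule goes back to \citet{Foster} and \citet{FH}, and is the rule in Algorithm~2 of \citet{GJNPR}. \citet{BGJNRR} observed that it also gives multivalid coverage when the prediction sets form a one-parameter family, and we follow them in Section~\ref{sec:interval}. Centering moments at bucket midpoints, and the short calculation that undoes this, come from \citet{JLPRV} and \citet[Lemma~4.1]{GJNPR}. Potentials of the form $\exp(a^2/2s)$, and one-step inequalities for them, are familiar from parameter-free online learning \citep{CFH,MO,LS}. Forecasting so that a test process does not grow is the idea of defensive forecasting \citep{VS,VTS}, which \citet{CV} used to remove learning rates. \citet{RS} study the link between regret bounds and martingale tail bounds in general.

What we have not seen elsewhere is the two-level rule for moments, and the use of this potential on realized errors, measured at bucket boundaries, to get all of Theorem~\ref{thm:main} from one estimate.

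\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}
Features lie in a set $\cX$, labels lie in $[0,1]$, and groups are subsets of $\cX$. Let $\cG(x)=\{G\in\cG:x\in G\}$ and $[n]=\{1,\dots,n\}$. The \emph{buckets} are $B_n(i)=[\frac{i-1}n,\frac in)$ for $i<n$, and $B_n(n)=[\frac{n-1}n,1]$. An endpoint $z$ of a bucket can be moved into that bucket by setting
\[
z|_{B_n(i)}=\begin{cases}z&\text{if }z\in B_n(i),\\ z-\frac1{rn}&\text{otherwise.}\end{cases}
\]
Since $r\ge1$, this point lies in $B_n(i)$, and it is within $\frac1{rn}$ of $z$.

\subsection{Online Prediction}
Let $\pi_{t-1}$ be the history before round $t\in[T]$, including the learner's past coins. In round $t$, the adversary draws $(x_t,y_t)$ from a distribution that may depend on $\pi_{t-1}$. The learner sees $x_t$, makes a prediction using fresh coins, and then sees $y_t$. We write $\E_t$ for the expectation over these fresh coins alone, with $\pi_{t-1}$, $x_t$, and $y_t$ held fixed.

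\subsubsection{Types of Predictions, and Notions of Validity}
The definitions below are those of \citet{GJNPR}, multiplied through by the size of the set $S$ of rounds involved. Each condition is vacuous when $S$ is empty.

\begin{definition}[Means]
Predictions $\bmu_t\in[0,1]$ are \emph{$(\alpha,n)$-mean multicalibrated} if, for all $G\in\cG$ and $i\in[n]$, the set $S=\{t:x_t\in G,\ \bmu_t\in B_n(i)\}$ satisfies $\big|\sum_{t\in S}(y_t-\bmu_t)\big|\le\alpha T$.
\end{definition}

\begin{definition}[Moments]
Predictions $(\bmu_t,\bmk_t)\in[0,1]^2$ of the mean and the $k$th central moment are \emph{$(\alpha,\beta,n,n')$-mean-conditioned moment multicalibrated} if, for all $G\in\cG$, $i\in[n]$, and $j\in[n']$, the set $S=\{t:x_t\in G,\ \bmu_t\in B_n(i),\ \bmk_t\in B_{n'}(j)\}$ satisfies
\[
\Big|\sum_{t\in S}(y_t-\bmu_t)\Big|\le\alpha T,
\qquad
\Big|\sum_{t\in S}\big((y_t-\mu(S))^k-\bmk_t\big)\Big|\le\beta T,
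\qquad\text{where }\mu(S)=\frac1{|S|}\sum_{t\in S}y_t .
\]
\end{definition}

For $0\le\ell\le u\le1$, let $\Cover((\ell,u),y)$ be the indicator of $y\in[\ell,u)$ if $u<1$, and of $y\in[\ell,1]$ if $u=1$.

\begin{definition}[Intervals]
Predictions $(\ell_t,u_t)$ are \emph{$(\alpha,n)$-multivalid} at coverage $1-\delta$ if, for all $G\in\cG$ and $i,j\in[n]$, the set $S=\{t:x_t\in G,\ \ell_t\in B_n(i),\ u_t\in B_n(j)\}$ satisfies
\[
\Big|\sum_{t\in S}\big(1-\delta-\Cover((\ell_t,u_t),y_t)\big)\Big|\le\alpha T .
\]
The adversary is \emph{$(\rho,rn)$-smooth} if, given $\pi_{t-1}$ and $x_t$, the label $y_t$ falls in any fixed interval of length at most $\frac1{rn}$ with probability at most $\rho$.
\end{definition}

\section{Online Mean Multicalibration}

\subsection{An Outline of Our Approach}
We keep one running error for each group and bucket, and attach to an error of size $a$ in round $t$ the weight
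\[
w_t(a)=\exp\Big(\frac{a^2}{2(T+t)}\Big)\sinh\Big(\frac{a}{T+t}\Big).
\]
We first show that all errors stay small if their weighted increments have nonpositive total expectation. We then show how the learner arranges this. Both lemmas are reused without change in Sections~\ref{sec:moment} and~\ref{sec:interval}.

\subsection{The Potential Function and Its Bounds}

\begin{lemma}\label{lem:potential}
Let $v_1,\dots,v_T$ be random vectors in $[-1,1]^N$, and let $V_t=v_1+\dots+v_t$, with $V_0=0$. Suppose that
\begin{equation}\label{eq:hyp}
\E\Big[\sum_{c=1}^N w_t(V_{t-1}^c)\,v_t^c\Big]\le0\qquad\text{for every }t\in[T].
\end{equation}
Then $A=\frac1T\max_c|V_T^c|$ satisfies $\E[A]\le R(N)$, and $\Pr[A\le R(N/\lambda)]\ge1-\lambda$ for every $\lambda\in(0,1)$.
\end{lemma}

\begin{proof}
Put $s=T+t$. For $a\in\mathbb R$ and $|v|\le1$,
\begin{equation}\label{eq:key}
e^{\frac{(a+v)^2}{2s}}
\;\le\; e^{\frac{a^2+1}{2s}}\Big(\cosh\frac as+v\sinh\frac as\Big)
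\;\le\; e^{\frac1{2s}}\Big(e^{\frac{a^2}{2(s-1)}}+v\,w_t(a)\Big).
\end{equation}
The first step uses $v^2\le1$ and bounds the convex function $v\mapsto e^{av/s}$ by its chord over $[-1,1]$. The second uses $\cosh x\le e^{x^2/2}$ and $\frac1s+\frac1{s^2}\le\frac1{s-1}$.

Let $L_t=\sum_c\exp\big((V_t^c)^2/(2(T+t))\big)$, so that $L_0=N$. Summing \eqref{eq:key} over the coordinates and using \eqref{eq:hyp} gives $\E[L_t]\le e^{1/(2T)}\,\E[L_{t-1}]$. Hence
\[
\E\big[e^{TA^2/4}\big]\le\E[L_T]\le e^{1/2}N\le 2N .
\]
Jensen's inequality gives $e^{T\,\E[A]^2/4}\le2N$, which is the first claim. Markov's inequality gives $\Pr[e^{TA^2/4}>2N/\lambda]\le\lambda$, which is the second.
\end{proof}

\subsection{Deriving an Efficient Algorithm via a Sign Change}

\begin{definition}
For real numbers $C^1,\dots,C^n$, let $\Bal(C^1,\dots,C^n)$ be the following pair $(z,Q)$ of a point $z\in[0,1]$ and a distribution $Q$ on $[n]$.
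\begin{enumerate}
\item If $C^1\le0$, let $z=0$ and $Q(1)=1$.
\item If $C^i>0$ for all $i$, let $z=1$ and $Q(n)=1$.
\item Otherwise take the first $i$ with $C^i>0\ge C^{i+1}$, and let
\[
z=\frac in,\qquad Q(i)=\frac{-C^{i+1}}{C^i-C^{i+1}},\qquad Q(i+1)=\frac{C^i}{C^i-C^{i+1}} .
\]
\end{enumerate}
In every case, $z$ is an endpoint of each bucket $B_n(i)$ with $Q(i)>0$.
\end{definition}

\begin{lemma}\label{lem:balance}
If $(z,Q)=\Bal(C^1,\dots,C^n)$, then $f(z)\sum_iQ(i)C^i\le0$ for every $f:[0,1]\to\mathbb R$ with $f(0)\ge0\ge f(1)$.
\end{lemma}
\begin{proof}
In the first case the product is $f(0)C^1\le0$. In the second it is $f(1)C^n\le0$. In the third the sum is zero.
\end{proof}

\begin{algorithm}[H]
\caption{Mean Multicalibrator}\label{alg:mean}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. For $i\in[n]$, let $C^i=\sum_{G\in\cG(x_t)}w_t(V_{t-1}^{G,i})$, where $V_0=0$.
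\STATE Let $(z_t,Q)=\Bal(C^1,\dots,C^n)$. Draw $I_t\sim Q$ and predict $\bmu_t=z_t|_{B_n(I_t)}$.
\STATE Observe $y_t$. Set $V_t^{G,i}=V_{t-1}^{G,i}+\ind[x_t\in G,\ I_t=i]\,(y_t-z_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mean}
Let $N=|\cG|n$. Against any adversary, Algorithm~\ref{alg:mean} is $(\alpha,n)$-mean multicalibrated, where $\E[\alpha]\le\frac1{rn}+R(N)$, and $\alpha\le\frac1{rn}+R(N/\lambda)$ with probability at least $1-\lambda$.
\end{theorem}
\begin{proof}
The sum in \eqref{eq:hyp} equals $C^{I_t}(y_t-z_t)$. The point $z_t$ is fixed before $I_t$ is drawn, so
\[
\E_t\big[C^{I_t}(y_t-z_t)\big]=(y_t-z_t)\sum_iQ(i)C^i\le0
\]
by Lemma~\ref{lem:balance} with $f(z)=y_t-z$. Thus Lemma~\ref{lem:potential} applies. Since $\bmu_t\in B_n(I_t)$ and $|\bmu_t-z_t|\le\frac1{rn}$, the set $S$ of rounds belonging to $(G,i)$ satisfies $|\sum_{t\in S}(y_t-\bmu_t)|\le|V_T^{G,i}|+\frac T{rn}$. So we may take $\alpha=A+\frac1{rn}$.
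\end{proof}

\paragraph{Running Time}
Once $\cG(x_t)$ is listed, a round takes $O(n(1+|\cG(x_t)|))$ arithmetic operations and evaluations of $w_t$. Appendix~\ref{app:precision} shows that finite precision costs nothing in the bounds, here or below.

\section{Online Moment Multicalibration}\label{sec:moment}

\subsection{An Outline of Our Approach}
Arrange the pairs of buckets in a table, with a row for each mean bucket $i$ and a column for each moment bucket $j$. In row $i$ we center moments at the midpoint $\hat\mu_i=\frac{2i-1}{2n}$. Predicting the moment within that row is then the same as predicting the mean of the label $(y_t-\hat\mu_i)^k$, which lies in $[0,1]$ because $k$ is even.

Lemma~\ref{lem:balance} therefore gives each row a distribution over columns that controls the moment errors. This control survives \emph{any} mixture of the rows. So we are free to choose the mixture, by Lemma~\ref{lem:balance} again, to control the mean errors.

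\subsection{The Algorithm and Moment Multicalibration Bounds}

\begin{algorithm}[H]
\caption{Mean and Moment Multicalibrator}\label{alg:moment}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. For $i\in[n]$ and $j\in[n']$, with $V_0=M_0=0$, let
\[
C^{i,j}=\sum_{G\in\cG(x_t)}w_t(V_{t-1}^{G,i,j}),\qquad D^{i,j}=\sum_{G\in\cG(x_t)}w_t(M_{t-1}^{G,i,j}).
\]
\STATE For each row $i$, let $(z_t^i,Q^i)=\Bal(D^{i,1},\dots,D^{i,n'})$ and $C^i=\sum_jQ^i(j)\,C^{i,j}$.
\STATE Let $(z_t,Q)=\Bal(C^1,\dots,C^n)$. Draw $I_t\sim Q$, and then $J_t\sim Q^{I_t}$.
\STATE Predict $\bmu_t=z_t|_{B_n(I_t)}$ and $\bmk_t=z_t^{I_t}|_{B_{n'}(J_t)}$.
\STATE Observe $y_t$. Set
\begin{align*}
V_t^{G,i,j}&=V_{t-1}^{G,i,j}+\ind[x_t\in G,\ I_t=i,\ J_t=j]\,(y_t-z_t),\\
M_t^{G,i,j}&=M_{t-1}^{G,i,j}+\ind[x_t\in G,\ I_t=i,\ J_t=j]\,\big((y_t-\hat\mu_i)^k-z_t^i\big).
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

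\begin{theorem}\label{thm:moment}
Let $N=2|\cG|nn'$ and $\epsilon_0=\max\{\frac1{rn},\frac1{rn'}\}$. Against any adversary, Algorithm~\ref{alg:moment} is $(\alpha,\beta,n,n')$-mean-conditioned moment multicalibrated with $\beta=(k+1)\alpha+\frac k{2n}$, where $\E[\alpha]\le\epsilon_0+R(N)$, and $\alpha\le\epsilon_0+R(N/\lambda)$ with probability at least $1-\lambda$.
\end{theorem}
\begin{proof}
Regard $(V_t,M_t)$ as one vector with $N$ coordinates. Its increments lie in $[-1,1]^N$. Applying $\E_t$ to the sum in \eqref{eq:hyp} gives
\[
(y_t-z_t)\sum_iQ(i)\,C^i\;+\;\sum_iQ(i)\Big[\big((y_t-\hat\mu_i)^k-z_t^i\big)\sum_jQ^i(j)\,D^{i,j}\Big].
\]
By Lemma~\ref{lem:balance}, the first term is nonpositive (take $f(z)=y_t-z$), and so is each bracket (take $f(z)=(y_t-\hat\mu_i)^k-z$). Thus Lemma~\ref{lem:potential} applies, and $\alpha=A+\epsilon_0$ obeys the stated bounds.

Let $S\neq\emptyset$ be the set of rounds belonging to $(G,i,j)$. For $t\in S$ we have $|\bmu_t-z_t|\le\epsilon_0$ and $|\bmk_t-z_t^i|\le\epsilon_0$, so
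\begin{equation}\label{eq:two}
\Big|\sum_{t\in S}(y_t-\bmu_t)\Big|\le\alpha T,
\qquad
\Big|\sum_{t\in S}\big((y_t-\hat\mu_i)^k-\bmk_t\big)\Big|\le\alpha T .
\end{equation}
It remains to replace $\hat\mu_i$ by $\mu(S)$ in the second sum. Since $|\bmu_t-\hat\mu_i|\le\frac1{2n}$ on $S$, the first inequality gives $|S|\,|\mu(S)-\hat\mu_i|\le\alpha T+\frac T{2n}$. The map $a\mapsto a^k$ is $k$-Lipschitz on $[-1,1]$, so the replacement changes the second sum by at most $k\alpha T+\frac{kT}{2n}$. The resulting sum has absolute value at most $\beta T$.
\end{proof}

\paragraph{Running Time}
A round takes $O(nn'(1+|\cG(x_t)|)+\log k)$ operations. The prediction is supported on at most two rows, and on at most two cells in each.

\section{Online Multivalid Marginal Coverage}\label{sec:interval}

\subsection{An Outline of Our Approach}
Lemma~\ref{lem:balance} asks nothing of $f$ except its signs at $0$ and $1$. The interval $(0,0)$ covers no label and the interval $(0,1)$ covers every label, so the lemma applies to
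\[
f_t(z)=1-\delta-\Cover((0,z),y_t).
\]
We can therefore rerun Algorithm~\ref{alg:mean} with $f_t(z)$ in place of $y_t-z$. Smoothness is needed only to bound how often moving $z_t$ into its bucket changes the coverage. We treat that count as one more coordinate in Lemma~\ref{lem:potential}.

\subsection{The Algorithm and Multicoverage Bounds}

\begin{algorithm}[H]
\caption{Multivalid Interval Predictor}\label{alg:interval}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. Compute $z_t$ and draw $I_t$ as in Algorithm~\ref{alg:mean}. Predict $(\ell_t,u_t)=(0,\,z_t|_{B_n(I_t)})$.
\STATE Observe $y_t$. Set $V_t^{G,i}=V_{t-1}^{G,i}+\ind[x_t\in G,\ I_t=i]\,f_t(z_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:interval}
Let $N=|\cG|n$. Against any $(\rho,rn)$-smooth adversary, Algorithm~\ref{alg:interval} is $(\alpha,n)$-multivalid at coverage $1-\delta$, where $\E[\alpha]\le\rho+R(N)$, and $\alpha\le\rho+2\sqrt2\,R(N/\lambda)$ with probability at least $1-\lambda$.
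\end{theorem}
\begin{proof}
The sum in \eqref{eq:hyp} equals $C^{I_t}f_t(z_t)$, and $\E_t[C^{I_t}f_t(z_t)]\le0$ by Lemma~\ref{lem:balance}. Thus Lemma~\ref{lem:potential} applies.

Let $b_t$ be the indicator that $\Cover((0,u_t),y_t)\ne\Cover((0,z_t),y_t)$. Only the bucket pairs $(1,i)$ are ever used, and the coverage error of $G$ on such a pair is at most $|V_T^{G,i}|+\sum_tb_t$ in absolute value. So we may take $\alpha=A+\frac1T\sum_tb_t$. The event $b_t=1$ requires $y_t\in[z_t-\frac1{rn},z_t)$, and $z_t$ is determined by $\pi_{t-1}$ and $x_t$. By smoothness, $p_t=\E[b_t\mid\pi_{t-1}]\le\rho$. This proves the bound on $\E[\alpha]$.

For the tail bound, append to $v_t$, in the analysis only, the coordinate $v_t^*=b_t-p_t\in[-1,1]$. Since $V_{t-1}^*$ is determined by $\pi_{t-1}$, we have $\E[w_t(V_{t-1}^*)\,v_t^*]=0$, so \eqref{eq:hyp} still holds. With probability at least $1-\lambda$, Lemma~\ref{lem:potential} then bounds both $A$ and $V_T^*/T$ by $R((N+1)/\lambda)$. On this event
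\[
\alpha\le\rho+A+V_T^*/T\le\rho+2R\big((N+1)/\lambda\big)\le\rho+2\sqrt2\,R(N/\lambda),
\]
where the last step uses $2(N+1)/\lambda\le(2N/\lambda)^2$.
\end{proof}

The running time is that of Algorithm~\ref{alg:mean}. Since $|\cG|n\le|\cG|n^2$, this completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Theorem~\ref{thm:main} puts no constraint on the shape of the intervals, and we fixed $\ell_t=0$ only for brevity. When the labels are residuals of a point predictor, intervals centered at $\frac12$ are more natural. For even $n$, run $\Bal$ with $n/2$ buckets and let $z$ stand for the interval $(\frac{1-z}2,\frac{1+z}2)$. Move its endpoints into $B_n(\frac n2+1-I_t)$ and $B_n(\frac n2+I_t)$. One of the two is the left endpoint of its bucket and does not move. So the coverage again changes with conditional probability at most $\rho$, and the same proof gives the same bounds.
\end{remark}

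\appendix

\section{Finite Precision}\label{app:precision}
Suppose that an algorithm replaces each weight by a rational number within $\frac1{6T}$ of it. Our proofs then establish \eqref{eq:hyp} for the rounded weights. For the true weights, the left side of \eqref{eq:hyp} is therefore at most $\frac N{6T}\le\frac1{6T}\E[L_{t-1}]$, since $L_{t-1}\ge N$. The proof of Lemma~\ref{lem:potential} now gives $\E[L_T]\le e^{1/2+1/6}N<2N$, so every bound holds as stated.

All running errors lie in $[-T,T]$, where $w_t$ and its derivative are bounded by $e^{O(T)}$. The rounded weights thus have $O(T)$ bits, and can be computed in polynomial time from $O(T+\log k)$ bits of each label. The remaining steps are exact rational arithmetic and coin flips with rational biases. So the algorithms run in polynomial time in the bit model too.

\section{Unboundedly Many Groups, Bounded Group Membership}
Suppose that $\cG$ is possibly infinite, but $|\cG(x)|\le d$ for all $x$. Each run of Algorithm~\ref{alg:mean} or~\ref{alg:interval} updates at most $dT$ coordinates, and each run of Algorithm~\ref{alg:moment} at most $2dT$. Number these coordinates in order of first update, and pad with zero coordinates. This changes neither the sum in \eqref{eq:hyp} nor $A$. Hence Theorems~\ref{thm:mean} and~\ref{thm:interval} hold with $N=dT$, and Theorem~\ref{thm:moment} holds with $N=2dT$. In particular, this recovers the bound in Appendix~B of \citet{GJNPR}.

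\end{document}
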